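# Communication transitions for detecting correlated stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob each hold a sparse graph on $n$ vertices. Either the graphs are independent Erdős–Rényi graphs, or they are relabeled subsamples, at rate $s$, of one two-community block model with average degree $\lambda$ and divergence $\epsilon$. We ask how many bits the players must exchange to tell which, and find two transitions.

The first is at the low-degree threshold $s=\min\{\sqrt\alpha,1/(\lambda\epsilon^2)\}$ of Chen, Ding, Gong and Li, where $\alpha\approx0.338$ is Otter's constant. Above it any diverging number of bits suffices. Below it every interactive protocol needs $n^{\Omega(1)}$ bits.

The second occurs at a new location. For $\lambda\ge 8000$, a single message of $n^{1-\Omega(1)}$ bits suffices above $s=\min\{\lambda^{-1/3},1/(\lambda\epsilon^2)\}$ and does not suffice below it, although the full graphs can be told apart whenever $s>\lambda^{-1/2}$. Both lower bounds are unconditional and allow unlimited computation.

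## 1 Introduction

We study how much the owners of two networks must tell each other in order to discover that the networks are correlated. The model is the two-community case of the one in [CDGL24].

**Definition 1.1 (Correlated stochastic block models).** Fix $\lambda>0$, $\epsilon\in[0,1)$ and $s\in(0,1)$. Draw $\sigma_*\in\{\pm1\}^n$ uniformly. A parent graph on $[n]$ contains each pair $ij$ independently with probability $(1+\epsilon\sigma_*(i)\sigma_*(j))\lambda/n$. Form $A$ and $B$ by independently keeping each parent edge with probability $s$, and relabel $B$ by a uniform permutation $\pi_*$. Let $\mathbb P$ be the law of $(A,B)$, and let $\mathbb Q$ be the law of two independent $\mathcal G(n,\lambda s/n)$ graphs.

**Definition 1.2 (Protocols).** Alice sees $A$ and Bob sees $B$. They share randomness and have unlimited computing power. In a protocol of *cost* $c$ they exchange at most $c$ bits, in any number of rounds, and then Bob announces $\mathbb P$ or $\mathbb Q$. The protocol is *one-way* if only Alice sends bits. It *detects* if both error probabilities tend to zero.

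Chen, Ding, Gong and Li [CDGL24] located the threshold for low-degree tests at $s=\min\{\sqrt\alpha,1/(\lambda\epsilon^2)\}$. Their tree statistic is the inner product of a short vector computed from $A$ with a short vector computed from $B$. So in the easy phase the two graphs never need to be in the same place. Must they be brought together in the hard phase? The answer divides that phase in two.

**Theorem 1.3 (Communication thresholds).**

1. If $s>\sqrt\alpha$ or $\epsilon^2\lambda s>1$, then for every $c_n\to\infty$ some one-way protocol of cost $c_n$ detects.
2. If $s<\sqrt\alpha$ and $\epsilon^2\lambda s<1$, then there is $\delta>0$ such that no protocol of cost $n^\delta$ detects.
3. If $\lambda s^3>1$, then $\beta_0=3\log(1/s)/\log\lambda$ is less than $1$, and for every $\beta>\beta_0$ some one-way protocol of cost $n^\beta$ detects.
4. If $\lambda s^3<1$, $\epsilon^2\lambda s<1$ and $s\le1/20$, then for every $\eta>0$ no one-way protocol of cost $n^{1-\eta}$ detects.

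**Remark 1.4.** We also show that $O(n\log n)$ bits suffice whenever $\lambda s^2>1$. For $\lambda\ge8000$, the condition $s\le1/20$ follows from $\lambda s^3<1$. For such $\lambda$, below the Kesten–Stigum threshold $\epsilon^2\lambda s=1$, we obtain the following picture.

| Range of $s$ | One-way cost of detection |
|---|---|
| $s>\sqrt\alpha$ | any diverging number of bits |
| $\lambda^{-1/3}<s<\sqrt\alpha$ | between $n^{\Omega(1)}$ and $n^{1-\Omega(1)}$ |
| $\lambda^{-1/2}<s<\lambda^{-1/3}$ | $n^{1+o(1)}$ |

**Remark 1.5.** A streaming algorithm that reads the edges of $A$ and then those of $B$ yields a protocol. So in the setting of Item 4 a one-pass algorithm needs $n^{1-o(1)}$ bits of memory. In the setting of Item 2, memory times the number of passes must be $n^{\Omega(1)}$.

**Remark 1.6.** We do not know whether Item 4 holds for interactive protocols or for all $s<\sqrt\alpha$, nor whether $\beta_0$ is optimal. The protocol of Item 3 uses exhaustive search. Some restriction on the number of communities is necessary, since with many communities Bob can detect alone below the Kesten–Stigum threshold [BMNN16].

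### 1.1 Backgrounds and related works

**Correlated random graphs.** For $\epsilon=0$, the information threshold is $\min\{\sqrt\alpha,\lambda^{-1/2}\}$ [WXY23, DD23, MWXY24, Fen25]. Low-degree lower bounds below $\sqrt\alpha$ were proved in [DDL23] and, for block models, in [CDGL24]. Li [Li25] derives further hardness results from the low-degree conjecture, and [CDGL25] treats the supercritical phase. These works give the tester both graphs. To our knowledge, neither the communication cost nor the threshold $\lambda s^3=1$ has been considered before.

**Inference under communication constraints.** Distributed independence testing goes back to [AC86]. For aligned i.i.d. samples, the cost of estimating a correlation was determined in [HLPS19]. In our model the aligned problem costs only polylogarithmically many bits, so the difficulty comes from the hidden permutation. Communication and memory bounds for other planted problems appear in [RWYZ21, DH22, GHPS26].

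**Consequences of low-degree bounds.** Unconditional consequences of low-degree hardness are studied in [HKK+26] and, for a noisy deterministic graph planted in a sparse random graph, in [CL26]. Item 2 is in the same spirit, although we prove it directly.

### 1.2 Our contributions

(i) We identify two reasons for the threshold $\lambda s^3=1$. Write $d=\lambda s$. Inside any $n^{1-\eta}$ vertices of $A$, the number of paths grows at rate at most about $\sqrt d$. Hence any subgraph that Alice can describe loses all its long paths in Bob's copy when $s\sqrt d<1$. Also, in $\chi^2$-divergence, observing $B$ is equivalent to observing an unlabeled subsample of $A$ at rate about $s^2$. That subsample is subcritical when $ds^2<1$. The proof of Item 4 needs both facts.

(ii) A message need not describe a subgraph. We split an arbitrary message into a revealed subgraph and a remainder that is nearly unbiased on every vertex set, using the density-restoring partition of [GPW17]. The main task is to control cycles that pass through both parts. No constant factor can be lost per unrevealed edge, since that would move the threshold.

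(iii) For Item 2 we bound three parts of the likelihood ratio in three different norms. This removes the need to condition on the absence of short cycles or dense subgraphs.

### 1.3 Notations

Put $d=\lambda s$ and $p=d/n$, and let $\mu_0$ be the law of $\mathcal G(n,p)$. For a graph $H$, let $|H|$ and $v(H)$ be its numbers of edges and vertices, and let $\tau(H)=|H|-v(H)$. Let $\tau_+(H)$ be the sum of $\tau$ over the components that are not trees, and let $h(H)$ be the dimension of the cycle space. Paths are self-avoiding.

For a function $f$ of a graph, $f^\circ$ is its average over all relabelings, and $f$ is *invariant* if $f=f^\circ$. By Otter's theorem [Ott48], there are $\alpha^{-j+o(j)}$ unlabeled trees with $j$ edges. Constants may depend on all fixed parameters, and $n$ is large. The symbol $\Lambda$ denotes a quantity $(\log n)^{O(1)}$ that may change from line to line.

### 1.4 Organization of this paper

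Section 2 reduces the lower bounds to a fixed labeling. Section 3 gives the protocols. Sections 4 and 5 prove the interactive and one-way lower bounds. The appendices contain the counting estimates.

## 2 The communication framework

Our main upper bound is the following.

**Theorem 2.1.** Suppose $\lambda s^2>1$ and $\beta>3\log(1/s)/\log\lambda$. Then some one-way protocol of cost $n^\beta$ detects, and so does one of cost $O(n\log n)$.

For the lower bounds, call $\sigma\in\{\pm1\}^n$ *balanced* if $|\sum_i\sigma_i|\le\sqrt n$. Put $\omega_{ij}=\sigma_i\sigma_j$ and $p_e=(1+\epsilon\omega_e)p$, so that $p_e\le 2p$ and $\sum_jp_{ij}=d+o(1)$. Let $\mathbb P_\sigma$ be the law of $(A,B)$ given $\sigma_*=\sigma$ and $\pi_*=\mathrm{id}$. Both marginals equal the product measure $\mu$ with parameters $p_e$. Write $L=d\mu/d\mu_0$ and
$$\chi_e(A)=\frac{A_e-p_e}{\sqrt{p_e(1-p_e)}},\qquad \rho_e=\frac{s-p_e}{1-p_e}\in[0,s].$$
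With $\chi_S$ and $\rho_S$ denoting products over an edge set $S$,
$$\frac{d\mathbb P_\sigma}{d(\mu\otimes\mu)}=\prod_e\big(1+\rho_e\chi_e(A)\chi_e(B)\big)=\sum_S\rho_S\chi_S(A)\chi_S(B).\tag{2.1}$$

**Lemma 2.2.** Suppose $\epsilon^2d<1$. Let $\sigma^1,\sigma^2$ be independent uniform rearrangements of a balanced $\sigma$. Put
$$X=\sum_i\sigma^1_i\sigma^2_i,\qquad x=\frac{\epsilon^2p}{1-p},\qquad \Gamma=\prod_e(1+x\omega^1_e\omega^2_e).$$
Then $\mathbb E[\Gamma\exp(aX^2/n)]=O(1)$ for some constant $a>0$. In particular $\|L^\circ\|_{\mu_0}^2=\mathbb E\Gamma=O(1)$.

*Proof.* We have $\Gamma\le\exp(xX^2/2)$, $nx\to\epsilon^2d<1$ and $0\le\mathbb EX\le1$. Up to an additive constant, $X/2$ is a sum of $k=\#\{i:\sigma_i=1\}$ signs sampled without replacement from $n$ signs. By Serfling's inequality [Ser74], such a sum deviates from its mean by $u$ with probability at most $2\exp(-u^2n/(2k(n+1-k)))$. Therefore
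$$\Pr(|X-\mathbb EX|\ge y)\le2\exp\big(-y^2n/(2(n+1)^2)\big),$$
which gives the claim. ∎

The *acceptance function* $\Pi(A,B)$ of a protocol is the probability that Bob announces $\mathbb P$ when the players first relabel their graphs by independent uniform permutations. The protocol *separates at* $\sigma=\sigma^{(n)}$ if
$$\mathbb E_{\mathbb P_\sigma}\Pi=1-o(1)\quad\text{and}\quad\mathbb E_{\mu\otimes\mu}\Pi=o(1).$$

**Lemma 2.3.** If $\epsilon^2d<1$, every protocol that detects also separates at some balanced $\sigma$.

*Proof.* The relabelings preserve $\mathbb P$ and $\mathbb Q$. Since $\sigma_*$ is balanced with probability bounded below, some balanced $\sigma$ satisfies the first condition. By invariance and Cauchy–Schwarz,
$$\mathbb E_{\mu\otimes\mu}\Pi=\mathbb E_{\mathbb Q}[L^\circ(A)L^\circ(B)\Pi]\le\|L^\circ\|_{\mu_0}^2(\mathbb E_{\mathbb Q}\Pi)^{1/2}=o(1).\qquad∎$$

**Theorem 2.4.** If $s<\sqrt\alpha$ and $\epsilon^2d<1$, there is $\delta>0$ such that no protocol of cost $n^\delta$ separates at a balanced $\sigma$.

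**Theorem 2.5.** If $\lambda s^3<1$, $s\le1/20$ and $\eta\in(0,1/2)$, no one-way protocol of cost $n^{1-2\eta}$ separates at a balanced $\sigma$.

*Proof of Theorem 1.3.* Item 1 is proved in Section 3.1, and Item 3 follows from Theorem 2.1. Items 2 and 4 follow from Lemma 2.3 together with Theorems 2.4 and 2.5. ∎

## 3 Correlation detection via short messages

### 3.1 Sending tree counts

Item 1 follows quickly from known results. If $\epsilon^2d>1$, Bob can detect from $B$ alone [MNS15]. Suppose instead that $\epsilon^2d\le1$ and $s>\sqrt\alpha$.

Let $\aleph\to\infty$ with $\aleph=o(\log n/\log\log n)$ and $\aleph4^\aleph=o(c_n)$. Let $\mathcal T$ be the set of unlabeled trees with $\aleph$ edges, so $|\mathcal T|\le4^\aleph$. For $H\in\mathcal T$, let $\Psi_H(A)$ be $\sum_{S\cong H}\prod_{e\in S}(A_e-p)$, normalized to have variance $1$ under $\mu_0$. Put
$$f=s^\aleph\sum_{H\in\mathcal T}\Psi_H(A)\Psi_H(B).$$
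By [CDGL24, Proposition 3.2 and Lemma 3.5], and by [MWXY24] for $\epsilon=0$, the ratio $f/(s^{2\aleph}|\mathcal T|)$ tends in probability to $1$ under $\mathbb P$ and to $0$ under $\mathbb Q$.

If some $|\Psi_H(A)|$ or $|\Psi_H(B)|$ exceeds $4^\aleph$, the players announce $\mathbb P$. By Chebyshev's inequality this has $\mathbb Q$-probability $o(1)$. Otherwise Alice sends each $\Psi_H(A)$ to within $16^{-\aleph}$, using $O(\aleph4^\aleph)$ bits. Bob then knows $f$ to within $1$, which suffices because $s^{2\aleph}|\mathcal T|\to\infty$.

### 3.2 Sending the endpoints of long paths

We now prove Theorem 2.1. Alice will report which pairs in a small vertex set are joined by a path of a prescribed length. Bob will look for a dense part of this structure in his graph.

Put $d_*=\lambda s^2>1$. Fix a small $\eta>0$ and a large integer $\Delta$. Let $\ell=\lfloor(1-\eta)\log_\lambda n\rfloor$, and let $M$ be a multiple of $\Delta$ with $M\sim nd_*^{-\ell}$. Both $M$ and $n/M$ grow polynomially in $n$.

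Under $\mathbb P$, condition on a labeling with $|\sum_i\sigma_*(i)|\le n^{2/3}$. Let $I$ be the graph of parent edges kept in both samples. Its edges are independent, with probabilities $(1+\epsilon\omega_e)d_*/n$.

**Lemma 3.1.** There is $a_0=a_0(\lambda,s,\epsilon)>0$ with the following property. If $S,T$ are given disjoint sets with $|S|=O(M)$ and $|T|=M$, then with high probability $I-S$ contains $t=\lceil a_0M\rceil$ vertex-disjoint paths of length $\ell$ with both ends in $T$.

The proof is in Appendix A.

*Proof of Theorem 2.1.* Take $\Delta>2/(a_0\eta)$, and let $S=[CM]$ for a large integer $C$. Alice lists the pairs in $S$ that are joined in $A$ by a path of length $\ell+2$. The expected length of the list is $O(M^2d^\ell/n)=O(Ms^{-\ell})$. She sends the list if its length is at most $Ms^{-\ell}\log n$, and sends the empty list otherwise. The cost is
$$\Lambda n(\lambda s^3)^{-\ell}=n^{1-(1-\eta)(1-\beta_0)+o(1)},\qquad \beta_0=3\log(1/s)/\log\lambda .$$
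This is at most $n^\beta$ for small $\eta$.

Bob considers all multigraphs with $t$ edges on at most $M/\Delta$ vertices of $S$ in which every edge is a loop or a listed pair. He replaces each edge by a path, or for a loop a cycle, of length $\ell+2$. He announces $\mathbb P$ if $B$ contains a copy of one of the resulting graphs.

*Under $\mathbb P$.* Reveal the edges of $I$ from $S$ to its complement, one vertex of $S$ at a time. As long as at most $M$ outside vertices have been used, the next vertex has $\Delta$ unused neighbors with probability bounded below. So for large $C$ we find, with high probability, $M/\Delta$ disjoint stars with centers in $S$ and $\Delta$ leaves each. Apply Lemma 3.1 to the set $T$ of their leaves, and extend the paths to the centers. The resulting subgraph of $I$ is one that Bob looks for, and $B$ contains a copy of it.

*Under $\mathbb Q$.* Given $A$, the number of multigraphs is at most
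$$\binom{\lceil Ms^{-\ell}\log n\rceil+CM+t}{t}\le(\Lambda s^{-\ell})^t .$$
Each subdivision has at most $n^{M/\Delta}(d^{\ell+2}/n)^t$ copies in $B$ in expectation. The probability of error is therefore at most $(\Lambda n^{\eta/2}\lambda^\ell/n)^t=o(1)$.

Finally, Alice may instead send $A$ itself whenever it has at most $dn$ edges. This costs $O(n\log n)$ bits. ∎

## 4 Hardness for interactive protocols

In this section we prove Theorem 2.4. Fix $z\in(s^2,\alpha)$ and $\eta>0$ with $s^2\mathrm e^{3\eta}<z$. Put $D=\lfloor n^{2\delta}\rfloor$, where $\delta>0$ is sufficiently small. Sums over $H$ run over unlabeled graphs without isolated vertices.

**Lemma 4.1.** Uniformly in $j\le D$ and $t\ge0$,
$$\sum_{H:\,|H|=j,\ \tau_+(H)=t}8^{h(H)}=O\big(z^{-j}(32D^2)^t\big).$$

*Proof.* Over graphs whose components are trees or unicyclic, the sum of $8^{h(H)}z^{|H|}$ equals
$$\prod_{K\text{ tree}}(1-z^{|K|})^{-1}\prod_{K\text{ connected unicyclic}}(1-8z^{|K|})^{-1}.$$
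This is finite by Otter's theorem, since $8\alpha^3<1$ and a unicyclic graph is a tree plus one edge. A general $H$ arises from such a graph by adding $t$ edges. Each added edge has at most $4D^2$ positions and raises $h$ by one. ∎

**Lemma 4.2.** Uniformly in $H$ with $|H|\le D$,
$$\sum_{S\cong H}\|(L\chi_S)^\circ\|^2_{\mu_0}=O(8^{h(H)}).$$

This is the step that uses the Kesten–Stigum condition. Its proof is in Appendix C.

*Proof of Theorem 2.4.* Suppose a protocol of cost $c\le n^\delta$ separates at $\sigma$. The invariant event $\mathcal E=\{L^\circ\ge1/4\}$ has $\mu(\mathcal E)\ge3/4$. Hence $\Pi'=\Pi\,\mathbf 1_{\mathcal E}(A)\mathbf 1_{\mathcal E}(B)$ satisfies
$$\mathbb E_{\mathbb P_\sigma}\Pi'\ge\tfrac12-o(1),\qquad\|\Pi'\|_{\mu\otimes\mu}=o(1).$$
By (2.1),
$$\mathbb E_{\mathbb P_\sigma}\Pi'=\sum_S\rho_S\langle\Pi',\chi_S\otimes\chi_S\rangle.$$
Call $S$ *dense* if $\tau_+(S)>\eta|S|/\log D$. We split the sum into three parts and show that each is $o(1)$, a contradiction.

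**Large $S$.** The accepting inputs of a deterministic protocol form at most $2^{c+1}$ disjoint rectangles. So $\Pi'$ is an average of sums of at most $2^{c+1}$ products $f(A)g(B)$ with $0\le f,g\le1$. By Parseval's identity, the terms with $|S|>D$ contribute at most $2^{c+1}s^D=o(1)$.

**Dense $S$ with $|S|\le D$.** Let $\mathcal O$ be an orbit of edge sets under the permutations preserving $\sigma$, with $j$ edges and $\tau_+=t$. Put $\Psi=|\mathcal O|^{-1/2}\sum_{S\in\mathcal O}\chi_S$. Since $\Pi'$ is invariant in each argument, the orbit contributes $\rho_S\langle\Pi',\Psi\otimes\Psi\rangle$. This is at most $\|\Psi\|_1^2$ in absolute value.

Split $S$ into its non-tree components $S_1$ and its tree components $S_2$. Write $|\mathcal O|=N_1N_2$, where $N_1\le n^{v(S_1)}$ counts the choices of $S_1$. For fixed $S_1$, the sum of $\chi_{S_2}$ is independent of $\chi_{S_1}$ and has $L^2$ norm $\sqrt{N_2}$. Also $\|\chi_e\|_1^2\le8p$. Hence
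$$\|\Psi\|_1^2\le N_1(8p)^{|S_1|}\le(8d+1)^jn^{-t}.$$
An unlabeled graph with $j$ edges corresponds to at most $4^j$ orbits. Since $j<t\log D/\eta$, Lemma 4.1 bounds the total by $\sum_{t\ge1}(D^{O(1)}/n)^t$. This is $o(1)$ for small $\delta$.

**The remaining $S$.** Project $\chi_S$, in $L^2(\mu)$, onto the invariant functions supported on $\mathcal E$. The projection is
$$u_S=\mathbf 1_{\mathcal E}\,(L\chi_S)^\circ/L^\circ,\qquad\text{so}\qquad \|u_S\|_\mu^2\le4\|(L\chi_S)^\circ\|_{\mu_0}^2.$$
The non-dense terms with $j$ edges contribute $\langle\Pi',T_j\rangle$, where $T_j=\sum_S\rho_Su_S\otimes u_S$ is summed over those $S$.

As an operator, $T_j$ is positive semidefinite. Its norm is at most $s^j$, because the $\chi_S$ are orthonormal. Lemmas 4.1 and 4.2 bound its trace by $O(s^jz^{-j}\mathrm e^{3\eta j})$. The squared Hilbert–Schmidt norm is at most the norm times the trace, so
$$\|T_j\|_{\mu\otimes\mu}^2=O\big((s^2\mathrm e^{3\eta}/z)^j\big).$$
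Thus $\sum_j|\langle\Pi',T_j\rangle|=O(\|\Pi'\|_{\mu\otimes\mu})=o(1)$. ∎

## 5 Hardness for one-way protocols

In this section we prove Theorem 2.5. Put $\gamma=ds^2=\lambda s^3<1$ and $\varrho=(1-8s^2)^{-1}$. Fix $\hat d>\max\{d,1\}$ with $\hat ds^2<1$. We have $\gamma\mathrm e^{1-\gamma}<1$, and $s\le1/20$ gives $2\varrho s^{1/4}<0.97$. So we can fix $\delta>0$ with
$$\gamma\mathrm e^{1-\gamma+6\delta}<1,\qquad2\varrho\,\mathrm e^{3\delta}s^{1/4}<1.\tag{5.1}$$
Let $\mathfrak G$ be the group of permutations preserving $\sigma$. A bar denotes the average of a function over $\mathfrak G$.

### 5.1 Truncation on short graphs

Put $\ell_0=\lceil\log^2n\rceil$. Call a graph *short* if it has no path of length $\ell_0$.

Given a graph $O$, cut it at all vertices of degree different from $2$, and at one vertex of every component that is a cycle. The resulting paths and cycles are the *branches* of $O$. An isolated vertex counts as a branch of length $0$. Let $b(O)$ be the number of branches.

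**Lemma 5.1.** With high probability $A\sim\mu$ has maximum degree at most $\log n$, and every vertex set $W$ with $|W|\le n^{1-\eta}$ has the following properties.

(i) For $\ell\le\ell_0$, the graph $A[W]$ has at most $\Lambda n^{1-\eta}\hat d^{\ell/2}$ paths of length $\ell$.

(ii) Every short graph $O$ with $b\ge1$ branches has at most
$$N(O):=\Lambda^b\min\Big\{(n/b)^{-\tau(O)}\hat d^{|O|},\ (n^{1-\eta}/b)^b\hat d^{|O|/2}\Big\}$$
copies in $A[W]$.

The proof is in Appendix B. Call such an $A$ *typical*, and put $N(\emptyset)=1$.

Fix a deterministic one-way protocol of cost $c\le n^{1-2\eta}$. All bounds below are uniform in this protocol. Write $A_U$ for the set of edges of $A$ that meet $U$.

For each of the at most $2^{c+1}$ messages, let $X$ be the set of typical graphs that produce it. While $\mu(X)\ge2^{-c}/n$, choose $(U,F)$ maximizing $\mathrm e^{-\delta|U|}\mu(X\mid A_U=F)$, and remove from $X$ the *cell* $Y=X\cap\{A_U=F\}$. Put $W=U\cup V(F)$.

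Comparison with $U=\emptyset$ gives $|U|\le(c+\log n)/\delta$. By the degree bound, $|W|,|F|\le n^{1-\eta}$. Comparison with $U\cup U'$ and Bayes' rule give
$$\mathbb E[\phi\mid Y]\le\mathrm e^{\delta|U'|}\,\mathbb E[\phi\mid A_U=F]\tag{5.2}$$
for every vertex set $U'$ and every nonnegative function $\phi$ of $A_{U'}$.

A cell is determined by its message and by $(U,F)$, so there are at most $\exp(n^{1-\eta})$ cells. Discard those with $\mu(Y)<\exp(-2n^{1-\eta})$. The remaining cells are disjoint and have total mass $1-o(1)$.

Let $f_Y(B)$ be the density of $\mathbb P_\sigma(B\in\cdot\mid A\in Y)$ with respect to $\mu$, multiplied by $\mathbf 1\{B\cap F\text{ is short}\}$. By Lemma 5.1(i), this truncation removes mass at most $\Lambda n(\hat ds^2)^{\ell_0/2}=o(1)$.

**Proposition 5.2.** $\sum_Y\mu(Y)\|\bar f_Y\|_\mu^2=O(1)$.

*Proof of Theorem 2.5, assuming Proposition 5.2.* Run the deterministic protocol on $(A,\pi B)$, where $(A,B)\sim\mathbb P_\sigma$ and $\pi\in\mathfrak G$ is uniform. Let $\psi_Y(B)\in\{0,1\}$ be Bob's decision on the message of $Y$. The acceptance probability is at most
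$$o(1)+\sum_Y\mu(Y)\,\mathbb E_\mu[\bar f_Y\psi_Y]\le o(1)+O(1)\Big(\sum_Y\mu(Y)\,\mathbb E_\mu\psi_Y\Big)^{1/2}.$$
The last sum is at most the acceptance probability under $\mu\otimes\mu$. Averaging over the randomness of a general protocol, including the relabelings, gives
$$\mathbb E_{\mathbb P_\sigma}\Pi\le o(1)+O(1)(\mathbb E_{\mu\otimes\mu}\Pi)^{1/2}.\qquad∎$$

### 5.2 Reduction to a subcritical graph

Obtain $J$ from $A$ by keeping each edge $e$ independently with probability
$$t_e=\frac{\rho_e^2}{1-p_e+\rho_e^2p_e}.$$
This choice makes the correlation of $A_e$ and $J_e$ equal to $\rho_e$. We have $t_e=s^2+O(1/n)$. Since $s\le1/2$,
$$\rho_e^2\le t_e\le\frac{s^2(1-2p_e)^2}{(1-p_e)^3}\le s^2.\tag{5.3}$$
The law $\nu$ of $J$ is a product measure with parameters $q_e=t_ep_e\le2\gamma/n$. It is subcritical, as $\sum_jq_{ij}=\gamma+o(1)$. Define
$$\mathcal L(A,J)=\prod_e\frac{\Pr(J_e\mid A_e)}{\Pr(J_e)},\qquad g_Y(J)=\mathbb E[\mathcal L(A,J)\mid Y]\,\mathbf 1\{J\cap F\text{ is short}\}.$$

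**Lemma 5.3.** $\|\bar f_Y\|_\mu\le\|\bar g_Y\|_\nu$.

*Proof.* Let $A,A'$ be independent samples from $\mu(\cdot\mid Y)$, and let $\pi\in\mathfrak G$ be uniform. Then $\|\bar g_Y\|_\nu^2$ is the expected mass that the product measure $\nu(J)\mathcal L(A,J)\mathcal L(\pi A',J)$ gives to the decreasing event
$$\{J\cap F\text{ and }J\cap\pi F\text{ are short}\}.$$
The same description holds for $\|\bar f_Y\|_\mu^2$, with $B$ and the kernel (2.1) in place of $J$ and $\mathcal L$.

At a pair $e$, both product measures have total mass $1+\rho_e^2\chi_e(A)\chi_e(\pi A')$. If $e\in A\cap\pi A'$, the mass of $\{J_e=1\}$ is $t_e/p_e$ and that of $\{B_e=1\}$ is $s^2/p_e$. Otherwise the mass of $\{J_e=1\}$ is zero. By (5.3), the normalized measure for $B$ stochastically dominates the one for $J$. So it gives the decreasing event no more mass. ∎

### 5.3 Decomposition into patterns

Let $C$ be the union of the 2-cores of those components of $J$ that have more edges than vertices. The *pattern* of $J$ relative to a graph $(W,F)$ is the triple $\kappa=(O,T,K)$, where:

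- $O$, the revealed part, has vertex set $V(C)\cap W$ and edge set $C\cap F$;
- $T$ is the set of vertices reachable from $V(C)\setminus W$ by paths of $J$ that avoid $W$;
- $K$ consists of $C$ and all edges of $J$ that meet $T$.

Thus $K$ is $C$ with trees attached at vertices of $T$. The set $Z=V(K)\setminus(T\cup V(O))$ lies in $W$ and consists of leaves of $K$. Put $R=V(O)\cup Z$.

Let $\mathsf E_\kappa$ be the set of pairs that meet $T$ or belong to $K$. Let $\mathcal R_\kappa$ be the family of edge sets, disjoint from $\mathsf E_\kappa$, in which every component is either a tree with at most one vertex in $R$ or a unicyclic graph avoiding $R$. Then
$$J\cap\mathsf E_\kappa=K,\qquad J\setminus K\in\mathcal R_\kappa.\tag{5.4}$$

Let $a(\kappa)$ count the incidences between vertices of $O$ and edges of $K\setminus O$. All such edges lie in $C$. Define
$$w(\kappa)=(\log n)^{a(\kappa)+b(O)+|Z|}(1-1/\log n)^{-4|K|}.$$

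**Lemma 5.4.** For every $J$ we have $\sum_\kappa1/w(\kappa)\le1$, where the sum is over the distinct patterns of $J$ relative to all graphs $(W,F)$.

*Proof.* Toss a coin with success probability $1/\log n$ for each vertex–edge incidence of $C$, each component of $C$, and each vertex outside $C$. Associate to $\kappa$ the event that:

- the successful incidences are exactly those counted by $a(\kappa)$;
- the successful components are exactly those contained in $O$;
- the coins of $Z$ succeed and those of $T\setminus V(C)$ fail.

This prescribes at most $a(\kappa)+b(O)+|Z|$ successes and at most $4|K|$ failures, so it has probability at least $1/w(\kappa)$. The first two conditions determine $O$. The third then determines $T$ and $K$, by exploring the attached trees outward. Hence the events are disjoint. ∎

On the event $J\cap\mathsf E_\kappa=K$, factor
$$\mathcal L(A,J)=\mathcal L_\kappa(A)\,\mathcal L'(A,J\setminus K)$$
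into the pairs inside and outside $\mathsf E_\kappa$. Let $\mathfrak G_\kappa$ be the pointwise stabilizer of $V(K)$ in $\mathfrak G$. Define
$$\Theta_\kappa(A)=\mathbb E_{J'}\Big[\mathbf 1\{J'\in\mathcal R_\kappa\}\big(\mathbb E_{\pi\in\mathfrak G_\kappa}\mathcal L'(A,\pi J')\big)^2\Big],$$
where $J'$ has law $\nu$ on the pairs outside $\mathsf E_\kappa$. The next lemma adapts the edge-orbit computation of [WXY23, Fen25] to rooted graphs.

**Lemma 5.5.** $\mathbb E_\mu\Theta_\kappa=O(\varrho^{|R|})$.

*Proof.* The expectation is the average, over $\pi\in\mathfrak G_\kappa$, of the mass of $\{J'\in\mathcal R_\kappa\}$ under
$$\mu(A)\nu(J')\mathcal L'(A,J')\mathcal L'(A,\pi J').$$
This measure factors over the orbits of $\pi$ on pairs. Expanding as in (2.1), an orbit of $k$ pairs containing $e$ has total mass $1+\rho_e^{2k}$. The event that $J'$ contains the whole orbit has mass $t_e^k$. By (5.3), this is at most $s^{2k}$, and the complement has mass at most $1$.

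The union of the orbits contained in $J'$ is a $\pi$-invariant member of $\mathcal R_\kappa$. Burnside's lemma therefore gives
$$\mathbb E_\mu\Theta_\kappa\le\mathbb E_\pi\sum_{S\in\mathcal R_\kappa,\ \pi S=S}s^{2|S|}=\sum_{S\in\mathcal R_\kappa/\mathfrak G_\kappa}s^{2|S|}.$$
A class consists of one two-colored rooted tree at each vertex of $R$ and a multiset of two-colored trees and unicyclic graphs. Each root contributes at most $\sum_j(8s^2)^j=\varrho$. There are at most $2(j+1)^28^j$ unrooted component types with $j$ edges, so the multiset contributes a convergent product. ∎

### 5.4 Bounds on the second moment

For a graph $O$ put
$$m(O)=\sum_{u\in V(O)}(2-\deg_Ou)_++\#\{\text{cycle components of }O\}.$$
The core $C$ has minimum degree at least $2$ and no cycle component. Hence $a(\kappa)\ge m(O)$ for every pattern. Moreover
$$m(O)\le2b(O),\qquad b(O)-3\tau(O)\le2m(O).\tag{5.5}$$
For the second inequality, note that a vertex of degree $0$, $1$, $2$ or $j\ge3$ contributes $4$, $2$, $0$ or $3-j$ to $b-3\tau$. Each cycle component adds $1$.

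Put $\hat q_e=q_e(1-q_e)^{-1}(1-1/\log n)^{-4}$, so that $\hat q_e\le2/n$. Define
$$\mathcal Z(O)=\sum_\kappa(\log n)^{a(\kappa)}n^{-\eta|Z|/2}\,\mathrm e^{-(\gamma-4\delta)|T|}\prod_{e\in K\setminus O}\hat q_e,$$
where the sum is over patterns with revealed part $O$ and $|T|\le\delta n$.

**Lemma 5.6.** We have $\mathcal Z(\emptyset)=O(1)$. If $O$ is short and $b=b(O)\in[1,2n^{1-\eta}]$, then
$$\mathcal Z(O)\le\Lambda^b(b/n)^{m(O)/2}.$$

*Proof.* Put $y=\sqrt{nb}/v(O)$. Since $v(O)\le(\ell_0+1)b$, we have $(\log n)/y\le\Lambda\sqrt{b/n}\le1$. Hence
$$(\log n)^{a(\kappa)}\le\big(\Lambda\sqrt{b/n}\big)^{m(O)}y^{a(\kappa)}.$$
By (5.5), it suffices to bound the sum with $y^{a(\kappa)}$ in place of $(\log n)^{a(\kappa)}$ by $\exp(O(1+b))$.

Split $K\setminus O$ into *clusters*. A cluster is either a single edge inside $V(O)$, or a component of $K[T]$ together with its incident edges. The summand is a product over clusters, so the sum is at most the exponential of the total weight of all possible clusters.

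Single edges have total weight at most $2y^2v(O)^2/n=2b$.

Now consider clusters with $u\le\delta n$ vertices in $T$. By Cayley's formula, the choices of these vertices and of a spanning tree on them have total weight at most
$$n\frac{u^{u-2}}{u!}(\gamma+o(1))^{u-1}\mathrm e^{-(\gamma-4\delta)u}.$$
The possible further edges have total weight at most $u^2/n\le\delta u$ inside the cluster, $2u\sqrt{b/n}$ towards $O$, and $2un^{-\eta/2}$ towards $Z$.

The cluster contains a vertex of $C$. So it contains a cycle within $T$ or sends at least two edges to $O$. The further edges therefore contribute a factor of at most
$$\big(u^2/n+4u^2b/n\big)\,\mathrm e^{(\delta+o(1))u}.$$
Summing over $u$ gives $O(1+b)\sum_uu^2(\gamma\mathrm e^{1-\gamma+6\delta})^u$, which is $O(1+b)$ by (5.1). The same computation without edges towards $O$ bounds $\mathcal Z(\emptyset)$. ∎

*Proof of Proposition 5.2.* By Lemma 5.3 it suffices to bound $\sum_Y\mu(Y)\|\bar g_Y\|_\nu^2$.

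**Step 1: removing large patterns.** Since $\nu$ is subcritical, there is a constant $k$ such that the expected number of vertices in tree components of size at most $k$ is at least $(1-\delta/2)n$. The edge-exposure martingale of this number has increments at most $2k$ and total conditional variance $O(n)$. By Freedman's inequality, the event that more than $\delta n$ vertices lie in non-tree components has $\nu$-probability $\mathrm e^{-\Omega(n)}$.

This event is invariant, and $g_Y\le1/\mu(Y)\le\exp(2n^{1-\eta})$. So it contributes $o(1)$, and we may restrict to patterns with $|T|\le\delta n$.

**Step 2: one pattern at a time.** Let $g_{Y,\kappa}$ be $g_Y$ restricted to those $J$ whose pattern relative to $(W,F)$ is $\kappa$. Put
$$G_{Y,\kappa}(J)=\mathbb E_{\pi\in\mathfrak G}\,g_{Y,\pi\kappa}(\pi J).$$
Then $\bar g_Y=\sum_\kappa G_{Y,\kappa}$, and $G_{Y,\kappa}(J)$ vanishes unless $\kappa$ is a pattern of $J$. Lemma 5.4 and Cauchy–Schwarz give
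$$\|\bar g_Y\|_\nu^2\le o(1)+\sum_\kappa w(\kappa)\|G_{Y,\kappa}\|_\nu^2.\tag{5.6}$$

Write $\kappa\sim Y$ if $g_{Y,\kappa}\not\equiv0$. In that case $O$ is short, $K\cap F=E(O)$, $R\subset W$ and $T\cap W=\emptyset$. Put $\nu_\kappa=\nu(J\cap\mathsf E_\kappa=K)$. By (5.4) and Minkowski's inequality, the average of $g_{Y,\kappa}$ over $\mathfrak G_\kappa$ has norm at most
$$\mathbf 1\{\kappa\sim Y\}\,\nu_\kappa^{1/2}\,\mathbb E[\mathcal L_\kappa\Theta_\kappa^{1/2}\mid Y].$$
Average over $\mathfrak G$, and apply Minkowski's inequality and then Cauchy–Schwarz. This gives
$$\|G_{Y,\kappa}\|_\nu^2\le\nu_\kappa\,r_Y(\kappa)\,\mathbb E_\pi\mathbb E[\mathcal L_{\pi\kappa}\Theta_{\pi\kappa}\mid Y],\qquad r_Y(\kappa)=\mathbb E_\pi\big[\mathbf 1\{\pi\kappa\sim Y\}\,\mathbb E[\mathcal L_{\pi\kappa}\mid Y]\big].$$
The cells are disjoint. Under $\mu$, the variable $\mathcal L_\kappa$ has mean $1$ and is independent of $\Theta_\kappa$. So Lemma 5.5 yields
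$$\sum_Y\mu(Y)\|G_{Y,\kappa}\|_\nu^2\le O(\varrho^{|R|})\,\nu_\kappa\max_Yr_Y(\kappa).\tag{5.7}$$

**Step 3: estimating $r_Y$ and $\nu_\kappa$.** Let $\kappa\sim Y$ and apply (5.2) with $U'=V(K)$. Given $A_U=F$, the factors of $\mathcal L_\kappa$ are independent, and those at pairs not meeting $U$ have mean $1$. Among the pairs meeting $U$:

- an edge of $O$ gives $1/p_e$;
- an edge of $K\setminus O$ gives $0$;
- each of the at most $|T||U|$ other pairs gives $(1-q_e)^{-1}$.

Hence $\mathbb E[\mathcal L_\kappa\mid Y]\le\mathrm e^{2\delta v(K)}\prod_{e\in O}p_e^{-1}$.

By Lemma 5.1(ii), a uniform $\pi\in\mathfrak G$ maps $O$ into $(W,F)$ with probability at most $N(O)/|\mathfrak GO|$, where $\mathfrak GO$ is the orbit of $O$. Given this, it maps $Z$ into $W$ with probability at most $(4n^{-\eta})^{|Z|}$. Therefore
$$r_Y(\kappa)\le\mathrm e^{2\delta v(K)}\frac{N(O)}{|\mathfrak GO|}(4n^{-\eta})^{|Z|}\prod_{e\in O}p_e^{-1}.\tag{5.8}$$

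The pairs meeting $T$ have total $q$-weight at least $(\gamma-o(1))|T|-|T|^2/n$. Since $|T|\le\delta n$,
$$\nu_\kappa\le\mathrm e^{-(\gamma-2\delta)|T|}\prod_{e\in K}\frac{q_e}{1-q_e}.\tag{5.9}$$

**Step 4: summation.** Combining (5.6)–(5.9),
$$\sum_Y\mu(Y)\|\bar g_Y\|_\nu^2\le o(1)+O(1)\sum_ON(O)(\log n)^{b(O)}(\varrho\mathrm e^{2\delta})^{v(O)}(s^2\mathrm e^\delta)^{|O|}\mathcal Z(O).$$
Here $O$ runs over $\mathfrak G$-orbits of short graphs, and $b(O)\le|W|+|F|\le2n^{1-\eta}$. The empty graph contributes $O(1)$.

For the other graphs, bound the minimum in $N(O)$ by the geometric mean with weights $3/4$ and $1/4$:
$$N(O)\le\Lambda^bn^{-\eta b/4}(n/b)^{(b-3\tau(O))/4}\hat d^{7|O|/8}.$$
By (5.5), the power of $n/b$ is cancelled by the factor $(b/n)^{m(O)/2}$ from Lemma 5.6. Also $s^2\hat d^{7/8}\le s^{1/4}$ and $v(O)\le|O|+b$.

By Lemma B.1 there are at most $\Lambda^b$ unlabeled short graphs with $b$ branches. Each corresponds to at most $2^{v(O)}$ orbits. So the nonempty graphs contribute at most
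$$\sum_{b\ge1}\Lambda^bn^{-\eta b/4}\,\sup_{j\ge0}\big(2\varrho\,\mathrm e^{3\delta}s^{1/4}\big)^j,$$
which is $o(1)$ by (5.1). ∎

## A Supplementary proofs in Section 3

*Proof of Lemma 3.1.* We consider only paths whose interior avoids $S\cup T$. From any vertex, the edge probabilities into the complement of $S\cup T$ sum to $d_*(1\pm n^{-\Omega(1)})$, even if $O(\ell)$ vertices are excluded. Each single probability is $\Theta(1/n)$. So for $j\le\ell$, the expected number of paths of length $j$ between two given vertices is $\Theta(d_*^j/n)$. In particular, the expected number of paths of length $\ell$ with both ends in $T$ is $\Theta(M)$.

Condition on one such path $P$ being present. Another such path that meets $P$ consists of pieces of $P$ and $r\ge1$ excursions off $P$, of total length at most $\ell$. Fix the length $j$ of an excursion and its ends on $P$, in one of $O(\ell^3)$ ways. The expected number of realizations is $O(d_*^j/n)$ if both ends lie on $P$. It is $O(d_*^jM/n)$ if one end lies in $T\setminus V(P)$. Thus:

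- paths with $r\ge2$ contribute at most $d_*^\ell\sum_{r\ge2}(O(\ell^3M/n))^r=o(1)$;
- paths with one excursion having both ends on $P$ contribute $O(\ell^3d_*^\ell/n)=o(1)$;
- the remaining paths follow $P$ from one end for $i\ge0$ steps and then leave it, and contribute $O(\sum_id_*^{-i})=O(1)$.

Keep each path independently with a small constant probability, and delete one path from each intersecting pair. This shows that the maximum number $N$ of disjoint paths has mean $\Omega(M)$.

Deleting an edge lowers $N$ by at most $1$, and at most $\ell N$ edges have this effect. The Efron–Stein inequality gives $\operatorname{Var}N\le\ell\,\mathbb EN$, and Chebyshev's inequality finishes the proof. ∎

## B Preliminaries on graphs

The rate $\sqrt d$ in Lemma 5.1(i) is an irregular analogue of a known property of small subgraphs of near-Ramanujan graphs [Kah95, HMMP24]. Our proof uses local sparsity instead of eigenvalues.

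*Proof of Lemma 5.1.* The degree bound is standard.

**Sparsity.** The probability that some $u\le n^{1-\eta}$ vertices span at least $u+j$ edges is at most $(\mathrm e^2d)^u(\mathrm edu/n)^j$. Take $\zeta=C_0/\log n$ with $C_0$ a large constant, and sum over $u$ with $j=\lfloor\zeta u\rfloor+1$. With high probability, every set of $u\le n^{1-\eta}$ vertices spans at most $(1+\zeta)u$ edges.

**Growth.** Fix $d_1\in(\max\{d,1\},\hat d)$ and put $k=\lceil\sqrt{\log n}\rceil$. Apply Chernoff's bound to the layers of a breadth-first search. With high probability, every sphere of radius $j\le k$ has at most $d_1^j\log^2n$ vertices.

By sparsity, a connected subgraph with at most $3k$ vertices has at most one cycle. So two vertices are joined by at most two paths of length at most $k$. Hence at most $\Lambda d_1^j$ paths of length $j\le k$ start at any given vertex.

**Proof of (i).** By sparsity and Hall's theorem, each edge $uv$ of $A[W]$ can be split into nonnegative shares $\theta(u,v)+\theta(v,u)=1$ so that $\sum_v\theta(u,v)\le1+\zeta$ for every $u$. It follows that
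$$\sum_{w\ne u}\theta(v,w)\le\theta(u,v)+\zeta.\tag{B.1}$$
Call a step $u\to v$ *heavy* if $\theta(u,v)\ge1/3$. Consider the paths of $j\le k$ heavy steps from a given vertex. By (B.1) and induction, the shares of their last steps sum to at most $(1+3\zeta)^j$. So there are at most $4$ such paths.

Orient a path of length $\ell$ so that at least half of its steps have share at least $1/2$, and cut it into blocks of length at most $k$. In each block, take the initial segment that ends with the last step of share at least $1/2$. By (B.1), all steps of this segment are heavy. The remaining segments have total length at most $\ell/2$, and we count them by the growth bound. The number of paths is therefore at most
$$|W|\,\big(4(k+1)\Lambda\big)^{\lceil\ell/k\rceil}d_1^{\ell/2}\le\Lambda n^{1-\eta}\hat d^{\ell/2}.$$

**Proof of (ii).** A copy of $O$ is an unordered set of $b$ distinct branches, each of length at most $\ell_0$. A closed branch is determined by a path with one edge fewer. So (i) and $b!\ge(b/\mathrm e)^b$ give the second bound.

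For the first bound, consider all short subgraphs of $A$ with $b$ branches and $j$ edges. Suppose they are cut at $u\le2b$ vertices and have $b'\le b$ branches of positive length, so that $\tau=b'-u$. A branch of length $i$ with given ends has expected count at most $2\hat d^i/n$. Hence the expected number of these subgraphs is at most
$$\frac{n^u}{u!}\cdot\frac{(2u^2\ell_0/n)^{b'}}{b'!}\,\hat d^j\le\Lambda^b(n/b)^{-\tau}\hat d^j,$$
where we used $b^i/i!\le\mathrm e^b$. For each $b$ there are at most $\Lambda^b$ triples $(j,u,b')$. Markov's inequality and a union bound complete the proof, after enlarging $\Lambda$. ∎

**Lemma B.1.** There are at most $\Lambda^b$ unlabeled short graphs with $b$ branches.

*Proof.* Replace each branch of positive length by an edge. This gives a multigraph with at most $2b$ vertices. A depth-first search forest of it has depth less than $\ell_0$, and has one of $O(1)^b$ shapes. Every other edge joins a vertex to itself or to an ancestor. So those edges can be chosen in at most $\binom{2b\ell_0+b}{b}\le\Lambda^b$ ways. The branch lengths can be chosen in at most $\ell_0^b$ ways. ∎

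## C Proof of Lemma 4.2

Write $v=v(H)\le2D$. Fix a copy $S=\varphi(H)$, and let $\xi=\sigma\circ\varphi$ be its coloring. Let $(\sigma^1,\varphi^1)$ and $(\sigma^2,\varphi^2)$ be the images of $(\sigma,\varphi)$ under two independent uniform permutations, and put $S^i=\varphi^i(H)$. Given $\sigma^i$, the map $\varphi^i$ is uniform among the $(1+o(1))(n/2)^v$ injections with $\sigma^i\circ\varphi^i=\xi$.

We have
$$L\chi_S=\prod_{e\in S}\frac{\sqrt{p_e(1-p_e)}}{p(1-p)}(A_e-p)\prod_{e\notin S}\Big(1+\frac{\epsilon\omega_e(A_e-p)}{1-p}\Big).$$
Integrating pair by pair gives, in the notation of Lemma 2.2,
$$\|(L\chi_S)^\circ\|_{\mu_0}^2=\mathbb E[\Gamma\,\Xi]\prod_{e\in S}p_e(1-p_e),$$
where
$$\Xi=\prod_{e\in S^1\cap S^2}\frac1{p(1-p)(1+x\omega_e^1\omega_e^2)}\prod_{e\in S^1\setminus S^2}\frac{\epsilon(\omega^2_e-x\omega_e^1)}{(1-p)(1-x^2)}\prod_{e\in S^2\setminus S^1}\frac{\epsilon(\omega^1_e-x\omega_e^2)}{(1-p)(1-x^2)}.$$
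By Lemma 2.2, the event $|X|>D\sqrt n$ contributes $n^{O(D)}\mathrm e^{-\Omega(D^2)}=o(1)$, even after summing over $S$. Fix $\sigma^1,\sigma^2$ outside this event. Each of the four joint label classes then has $n/4+O(D\sqrt n)$ vertices.

**A fixed overlap.** Let $O^i\subset H$ be the preimage under $\varphi^i$ of $S^1\cap S^2$, including all common vertices. The *overlap* is the isomorphism $\phi=(\varphi^2)^{-1}\varphi^1:O^1\to O^2$. Let $l_i$ be the number of leaves of $H$ outside $O^i$, and put $l=l_1+l_2$. We claim that
$$\big|\mathbb E[\Xi\,\mathbf 1\{\text{overlap}=\phi\}\mid\sigma^1,\sigma^2]\big|\le O(1)\,p^{-|O^1|}\epsilon^{2(|H|-|O^1|)}n^{-v(O^1)}(D^3/\sqrt n)^l.\tag{C.1}$$

First place all vertices except these $l$ leaves. Up to an overall factor $1+o(1)$, each common vertex has at most $n/4$ positions and each other vertex at most $n/2$.

Now sum over the positions $y_1,\dots,y_l$ of the leaves. On $S^1$ the signs $\omega^1_e$ are fixed by $\xi$. So a leaf of the first copy placed at $y$ enters $\Xi$ only through a factor $\pm\sigma_y^2\pm x$. If it forms an isolated edge with another of these leaves, placed at $y'$, the factor is $\sigma^2_y\sigma^2_{y'}\pm\sqrt x\sqrt x$. The second copy is symmetric.

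Expanding the factors of the latter kind gives at most $2^l$ products $\prod_ig_i(y_i)$. Here $g_i$ is supported on the available positions of the $i$-th leaf, $|g_i|\le2$, and $|\sum_yg_i(y)|=O(D\sqrt n)$. By inclusion–exclusion over permutations $\varsigma$ of $[l]$,
$$\Big|\sum_{y_1,\dots,y_l\text{ distinct}}\prod_ig_i(y_i)\Big|=\Big|\sum_\varsigma\operatorname{sgn}(\varsigma)\prod_{\text{cycles }Q\text{ of }\varsigma}\ \sum_y\prod_{i\in Q}g_i(y)\Big|\le l!\,\big(O(D\sqrt n)\big)^l.$$
Since $l\le4D$, dividing by $(n/2)^{2v}$ gives (C.1).

**Summing over copies.** Averaging over colorings leaves only the even subgraphs of $H$, of which there are $2^{h(H)}$. Hence
$$\sum_{S\cong H}\prod_{e\in S}p_e\le(1+o(1))\,2^{h(H)}n^vp^{|H|}/\operatorname{Aut}(H).$$
Put $t_i=l_i+\tau(H)-\tau(O^i)$, the quantity that also governs the path decompositions in [CDGL24]. Counting degrees gives
$$2t_i=\sum_{u\notin V(O^i)}|\deg_Hu-2|+\sum_{u\in V(O^i)}(\deg_Hu-\deg_{O^i}u).\tag{C.2}$$
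In particular $t_i\ge0$ and $l_i\le2t_i$. Using (C.1), $\epsilon^2d<1$ and $\mathbb E\Gamma=O(1)$, we obtain
$$\sum_{S\cong H}\|(L\chi_S)^\circ\|_{\mu_0}^2\le o(1)+O(1)\frac{2^{h(H)}}{\operatorname{Aut}(H)}\sum_\phi(D^6/\sqrt n)^{t_1+t_2}.\tag{C.3}$$

**Counting overlaps.** The subgraph $O^i$ is determined by the following data:

- the incidences between its vertices and edges outside it;
- one vertex of degree different from $2$ in each non-cycle component of $H$ that it misses;
- the set of cycle components of $H$ that it misses.

By (C.2), the first two items together have at most $2t_i$ entries. So for a given $t_i$ there are at most $2^{h(H)}(4D+1)^{2t_i}$ choices of $O^i$.

Given $O^1$ and $O^2$, there are at most $\operatorname{Aut}(O^1)$ choices of $\phi$. At most $2t_1$ vertices of $O^1$ meet edges outside $O^1$, and an automorphism of $O^1$ that fixes them extends to $H$ by the identity. Hence $\operatorname{Aut}(O^1)\le(2D)^{2t_1}\operatorname{Aut}(H)$.

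The right-hand side of (C.3) is therefore at most
$$O(8^{h(H)})\sum_{t_1,t_2\ge0}\big(O(D^{10}/\sqrt n)\big)^{t_1+t_2},$$
which is $O(8^{h(H)})$ for $\delta<1/40$. ∎
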